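\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
Sharp Quasi-Optimality Constants for Clustering-Based\\ Model Reduction of Networked Lur'e Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines by how much clustering-based model reduction can amplify the disagreement among the nodes that it merges. We consider undirected networks of scalar Lur'e systems with nonnegative damping and a nondecreasing Lipschitz nonlinearity, started at rest and reduced by averaging over $r$ clusters. The peak reduction error is at most $2(r^2-r+1)$ times the peak deviation of the original states from their cluster means, whatever the number of nodes, the edge weights, the slope bound and the input. The constant becomes $r(r+1)$ for linear networks, $2(2^r-1)$ if odd, nondecreasing Lipschitz couplings are allowed, and $2r$ in all three cases if the clusters have equal sizes. Each constant is the best possible for its class when inputs may act on all nodes. The main step is a sharp bound on the total transport performed by diffusion on a weighted graph. Closed-form examples accompany the results.
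\end{abstract}

\begin{keywords}
Lur'e system, model reduction, graph clustering, quasi-optimality, local divergence
\end{keywords}

\section{Introduction}

A Lur'e network couples many subsystems, each of which is a linear system in feedback with a static nonlinearity. Balanced truncation can lower the order of such subsystems \cite{Besselink,ChengEJC}. To lower their number while keeping a network interpretation, one usually partitions the nodes into clusters and replaces each cluster by a single node. The principle behind this practice is that nodes which behave alike can be merged at little cost.

For linear networks, several results support this principle. \cite{Ishizaki} factorizes the error system and relates the error to a notion of cluster reducibility. The dissimilarity-based methods surveyed in \cite{ChengSurvey} bound the $\mathcal{H}_2$ error by the differences between the responses of merged nodes, multiplied by a constant that depends on the system. \cite{Jongsma} gives $\mathcal{H}_2$ and $\mathcal{H}_\infty$ bounds based on almost equitable partitions, and \cite{Leiter} bounds the $\mathcal{H}_\infty$ error by a product of three system norms. For nonlinear networks, \cite{Benner} develops a heuristic for selecting clusters, while \cite{Masuda} obtains a Gr\"onwall estimate for a spectral reduction. The closest work is \cite{Dou}, which clusters scalar Lur'e networks and bounds the $\mathcal{L}_2$ error through a linear system $H(s,\Pi)$ of the reduced order. That bound requires a small-gain condition. Moreover, it does not become small when the merged nodes behave alike, since the feedthrough of $H(s,\Pi)$ is a nonzero projection for every proper reduction.

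These works leave a basic question open. Suppose that every node of the original network stays within $\delta$ of the mean of its cluster. How far from the original trajectory can the reduced model be? A bound of the form $\kappa\delta$ is a quasi-optimality estimate, in the sense of C\'ea's lemma for Galerkin methods \cite{Cea}. Direct estimates give values of $\kappa$ that deteriorate with strong edges, steep nonlinearities, weak damping or long horizons. On the other hand, weighted least-squares projections are bounded independently of the weights \cite{Stewart}, and successive projections onto finitely many affine subspaces have bounded orbits \cite{Meshulam}. These facts suggest that a uniform constant may exist, but they do not give its value.

In this paper, we answer the question in the peak norm for the scalar undirected networks of \cite{Dou}, reduced by cluster averaging. The worst case over all networks and inputs depends only on the number $r$ of clusters, and Table~\ref{tab} gives its exact value for every $r$. In addition, for each fixed graph and clustering, the worst case over all nonlinearities and dampings is exactly twice the constant of the undamped linear network. The linear constant is governed by a continuous-time, vertex-weighted version of the local divergence, which was introduced for load balancing in \cite{RSW} and bounded there through the spectral gap. We prove that this quantity never exceeds $r(r-1)/2$, and that the bound is sharp. To our knowledge, both this inequality and the constants in Table~\ref{tab} are new.

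\begin{table}[t]
\caption{Worst ratio of the peak reduction error to the peak deviation from the cluster means, for $r$ clusters}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Network class & Arbitrary sizes & Equal sizes\\
\hline
Linear & $r(r+1)$ & $2r$\\
Lur'e & $2(r^2-r+1)$ & $2r$\\
Lur'e, nonlinear couplings & $2(2^r-1)$ & $2r$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} formulates the problem and derives the error system. Section~\ref{sec:main} establishes the sharp constants, Section~\ref{sec:examples} evaluates the bounds on examples, and Section~\ref{sec:conclusion} concludes. The longer extremal constructions are collected in the Appendix.

\textit{Notation:} The all-ones vector is $\one$, and $\one_S$ is the indicator vector of a set $S$. We write $s^+=\max\{s,0\}$. This operation and all inequalities between vectors act entrywise. The maximum norm and the Euclidean norm of a vector are $|\cdot|_\infty$ and $|\cdot|_2$. The peak norm of a signal on $[0,T]$ is $\|x\|_T=\sup_{0\le t\le T}|x(t)|_\infty$.

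\section{Preliminaries and Problem Setting}
\label{sec:prelim}

Consider a connected undirected graph with $N$ nodes, weights $w_{ij}=w_{ji}\ge0$ and Laplacian matrix $L$. Following \cite{Dou}, a \textit{Lur'e network} is a system
\begin{equation}\label{net}
\Sigma:\ \dot x=f(x)+Bu_e,\qquad x(0)=0,
\end{equation}
with a locally bounded measurable input $u_e$ and
\begin{equation}\label{lure}
f(x)=-(A+L)x-\Phi(x).
\end{equation}
Here $A=\mathrm{diag}(a_1,\dots,a_N)$ with $a_i\ge0$, and $\Phi(x)=[\phi(x_1),\dots,\phi(x_N)]^T$. The nonlinearity satisfies $\phi(0)=0$ and, for some $\mu>0$,
\begin{equation}\label{slope}
0\le\frac{\phi(s)-\phi(s')}{s-s'}\le\mu,\qquad s\ne s'.
\end{equation}
The network is \textit{linear} if $\phi=0$. We also study the larger class of networks with \textit{nonlinear couplings}, in which
\begin{equation}\label{nlc}
f_i(x)=-a_ix_i-\phi(x_i)-\sum_{j=1}^Nw_{ij}\psi(x_i-x_j),
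\end{equation}
where $\psi$ is odd, nondecreasing and globally Lipschitz.

Partition the nodes into clusters $\mathcal C_1,\dots,\mathcal C_r$ of sizes $n_1,\dots,n_r$. The characteristic matrix is $\Pi=[\one_{\mathcal C_1},\dots,\one_{\mathcal C_r}]$. Set
\[
M=\Pi^T\Pi=\mathrm{diag}(n_1,\dots,n_r),\qquad \Pi^\dagger=M^{-1}\Pi^T .
\]
The reduced network is
\begin{equation}\label{red}
\hat\Sigma:\ \dot z=\Pi^\dagger\big(f(\Pi z)+Bu_e\big),\quad z(0)=0,\quad \hat x=\Pi z.
\end{equation}
For \eqref{lure}, this is the model of \cite{Dou} with the common slope bound $\mu$ assigned to every node; see Remark~\ref{rem:weights} for other assignments.

The deviation of the original states from their cluster means is
\[
d=(I_N-\Pi\Pi^\dagger)x .
\]
For any signal $\zeta$ we have $d=(I_N-\Pi\Pi^\dagger)(x-\Pi\zeta)$, so $\|d\|_T\le2\|x-\Pi\zeta\|_T$. Hence, up to a factor of two, $\|d\|_T$ is the smallest error of any model that assigns one value to each cluster.

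Our problem is to find the smallest constant $\kappa(f,\Pi)$ such that
\begin{equation}\label{kappa}
\|x-\hat x\|_T\le\kappa(f,\Pi)\,\|d\|_T
\end{equation}
for all $T$, $B$ and $u_e$, and to maximize it over each class of networks. The worst input matrix is $B=I_N$.

Let $e=\Pi^\dagger x-z$ and $\xi=x-\hat x$. By \eqref{net} and \eqref{red}, $e(0)=0$ and
\begin{equation}\label{err}
M\dot e=\Pi^T\big[f(\Pi z+\xi)-f(\Pi z)\big],\qquad \xi=\Pi e+d.
\end{equation}
Writing the increments of $\phi$ and $\psi$ through their difference quotients turns \eqref{err} into
\begin{equation}\label{secant}
M\dot e=-\Pi^T\big(L(t)+D(t)\big)(\Pi e+d).
\end{equation}
Here $D(t)$ is diagonal and nonnegative, $L(t)$ is a symmetric Laplacian with weights $w_{ij}(t)\ge0$, and both are bounded and measurable. For \eqref{lure}, $L(t)=L$.

The first lemma allows us to treat $z$ and $d$ in \eqref{err} as free inputs. Let
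\[
\mathcal K=\{d\in\mathbb R^N:\ \Pi^Td=0,\ |d|_\infty\le1\}.
\]

\begin{lemma}\label{lem:free}
Let $T>0$, and let $z:[0,T]\to\mathbb R^r$ and $d:[0,T]\to\mathcal K$ be bounded and measurable. Then the solution of \eqref{err} with $e(0)=0$ satisfies $|\xi(T)|_\infty\le\kappa(f,\Pi)$.
\end{lemma}
\begin{proof}
Suppose first that $z$ and $d$ are Lipschitz and vanish at $t=0$. Put $x=\Pi z+\xi$, $B=I_N$ and $u_e=\dot x-f(x)$. Then $x$ solves \eqref{net} and has deviation $d$. Moreover,
\[
M\dot z=\Pi^T\dot x-M\dot e=\Pi^T\big(f(\Pi z)+u_e\big),
\]
so $z$ solves \eqref{red}, and \eqref{kappa} gives the claim. General signals can be approximated in $\mathcal L_1(0,T)$ by such Lipschitz signals. Since $\mathcal K$ is convex and contains $0$, this can be done keeping $d(t)\in\mathcal K$ and the value $d(T)$. As $f$ is globally Lipschitz, Gr\"onwall's inequality shows that $e(T)$ converges.
\end{proof}

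\section{Main Results}
\label{sec:main}

We begin with linear networks, for which the problem reduces to a question about diffusion on the reduced graph. We then determine the effect of the nonlinearity, and finally that of nonlinear couplings and of the cluster sizes.

\subsection{Transport on the Reduced Graph}

Denote by $\gamma_A$ the value of $\kappa(f,\Pi)$ for the linear network $f(x)=-(A+L)x$, and by $\gamma_0$ its value for $A=0$. For a linear network, \eqref{err} does not involve $z$ and is the system $H(s,\Pi)$ of \cite{Dou} driven by $d$. By Lemma~\ref{lem:free} and homogeneity, $\gamma_A$ is the peak-to-peak gain of this system on signals with zero cluster means.

Let $G=\Pi^T(A+L)\Pi$. The reduced graph has the vertices $1,\dots,r$ and a ground vertex $r+1$, with weights
\[
\bar w_{kl}=\sum_{i\in\mathcal C_k,\,j\in\mathcal C_l}w_{ij},\qquad
\bar w_{k,r+1}=\bar a_k=\sum_{i\in\mathcal C_k}a_i .
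\]
Extend each $h\in\mathbb R^r$ by $h_{r+1}=0$. Then $h^TGh=\sum_{k<l}\bar w_{kl}(h_k-h_l)^2$. Define the seminorm
\[
F(h)=\sum_{1\le k<l\le r+1}\bar w_{kl}\,|h_k-h_l|.
\]
Let $h^k(t)\ge0$ be the solution of
\begin{equation}\label{heat}
M\dot h=-Gh,\qquad Mh(0)=\one_{\{k\}},
\end{equation}
and put
\[
\Psi_A=\max_{1\le k\le r}\int_0^\infty F\big(h^k(t)\big)\,dt .
\]
Equation \eqref{heat} describes the diffusion of a unit mass released at vertex $k$, and the integral adds up the absolute currents over all edges and all times. For $A=0$ we write $\Psi_0$. This is the analogue of the local divergence of \cite{RSW}, where it bounds the effect of rounding errors by the same duality as in the next lemma.

Call a node a \textit{port} if it is damped ($a_i>0$) or is an endpoint of an edge between different clusters. The ports are \textit{separated} if no node lies on two such edges, no damped node lies on one, and every cluster has at least two nodes, of which at most half are ports.

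\begin{lemma}\label{lem:dual}
We have $\gamma_0\le1+2\Psi_0$, and $\gamma_A\le2\Psi_A$ for $A\ne0$. Equality holds if the ports are separated.
\end{lemma}
\begin{proof}
The matrix $\exp(-tM^{-1}G)M^{-1}$ is symmetric, and its $k$th column is $h^k(t)$. Therefore
\[
e_k(T)=-\int_0^T\big(\Pi h^k(t)\big)^T(A+L)\,d(T-t)\,dt.
\]
For $h\ge0$, $g=\Pi h$ and $d\in\mathcal K$,
\begin{align*}
|g^T(A+L)d|&\le\sum_{i<j}w_{ij}|g_i-g_j||d_i-d_j|+\sum_ia_ig_i|d_i|\\
&\le2F(h)-\bar a^Th .
\end{align*}
If $A=0$, then $\bar a=0$. Otherwise $G$ is positive definite, and $\frac{d}{dt}\one^TMh^k=-\bar a^Th^k$ gives $\int_0^\infty\bar a^Th^k\,dt=1$. Adding $|d_i(T)|\le1$ yields both bounds.

If the ports are separated, any choice of signs at the ports extends to an element of $\mathcal K$. We can thus achieve $-g^T(A+L)d=2F(h)-\bar a^Th$ at every $t>0$, and also $d_i(T)=1$ for some $i\in\mathcal C_k$. Lemma~\ref{lem:free} with $T\to\infty$ gives equality.
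\end{proof}

The current through an edge can reverse many times, and the time scales of \eqref{heat} can be arbitrarily far apart. We control these effects with two lemmas. The first is due to Micchelli and Willoughby \cite[Theorem~3.2]{MW}.

\begin{lemma}\label{lem:MW}
Let $X$ be a symmetric, entrywise nonnegative $r\times r$ matrix with eigenvalues $\theta_1\le\dots\le\theta_r$. Then $(X-\theta_1I_r)\cdots(X-\theta_jI_r)$ is entrywise nonnegative for every $j\le r$. $\hfill\blacksquare$
\end{lemma}

The second bounds the total current by counting the modes that are faster than a given rate.

\begin{lemma}\label{lem:inertia}
Let $\lambda>0$, and suppose that at most $q$ eigenvalues of $M^{-1}G$ exceed $\lambda$. If $g\ge0$, $\one^TMg\le1$ and $Gg\le\lambda Mg$, then $F(g)\le(q+1)\lambda$.
\end{lemma}
\begin{proof}
Assume $g\ne0$. Let $\tau_1<\dots<\tau_\ell$ be the distinct positive entries of $g$, and let $\tau_0=0$. Put $\Delta_p=\tau_p-\tau_{p-1}$ and $S_p=\{k:g_k\ge\tau_p\}$, so that $g=\sum_p\Delta_p\one_{S_p}$. Let $R$ be the matrix with columns $\sqrt{\Delta_p}\,\one_{S_p}$.

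For vertices with $g_k>g_l$, where $l$ may be the ground, let $J_{kl}=\{p:k\in S_p,\ l\notin S_p\}$. Then $\sum_{p\in J_{kl}}\Delta_p=g_k-g_l$. It follows that
\begin{equation}\label{traces}
\mathrm{tr}(R^TGR)=F(g),\qquad \mathrm{tr}(R^TMR)=\one^TMg\le1 .
\end{equation}
For $c\in\mathbb R^\ell$, the Cauchy--Schwarz inequality gives
\begin{align*}
\big((Rc)_k-(Rc)_l\big)^2&=\Big(\sum_{p\in J_{kl}}\sqrt{\Delta_p}\,c_p\Big)^2\\
&\le(g_k-g_l)\sum_{p\in J_{kl}}c_p^2,
\end{align*}
while $(Rc)_k=(Rc)_l$ if $g_k=g_l$. Summing over the edges, we obtain
\begin{align*}
c^TR^TGRc&\le\sum_pc_p^2\sum_{k\in S_p,\,l\notin S_p}\bar w_{kl}(g_k-g_l)\\
&=\sum_pc_p^2\,\one_{S_p}^TGg\\
&\le\lambda\sum_pc_p^2\,\one_{S_p}^TMg\le\lambda|c|_2^2 .
\end{align*}
Hence no eigenvalue of $Q=R^T(G-\lambda M)R$ exceeds $\lambda$. By Sylvester's law of inertia, $G-\lambda M$ has at most $q$ positive eigenvalues, and so does $Q$. Together with \eqref{traces}, this gives $F(g)-\lambda\le\mathrm{tr}\,Q\le q\lambda$.
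\end{proof}

\begin{theorem}\label{thm:transport}
For all edge weights and every positive diagonal $M$,
\[
\Psi_0\le\frac{r(r-1)}2,\qquad \Psi_A\le\frac{r(r+1)}2 .
\]
For every $r$, both bounds are approached by clustered networks with separated ports.
\end{theorem}
\begin{proof}
We use the expansion of a diffusion in spectral polynomials, as in \cite{Miclo,Fill}. Let $\lambda_1\ge\dots\ge\lambda_m$ be the positive eigenvalues of $M^{-1}G$. Thus $m=r-1$ if $A=0$, and $m=r$ otherwise. Fix $k$ and define
\[
g^1=h^k(0),\qquad g^{j+1}=\big(I_r-\lambda_j^{-1}M^{-1}G\big)g^j,\quad j\le m.
\]
For large $\alpha$, the matrix $X=\alpha I_r-M^{-1/2}GM^{-1/2}$ is symmetric and nonnegative, and its $j$th smallest eigenvalue is $\alpha-\lambda_j$. Lemma~\ref{lem:MW} therefore gives $g^j\ge0$ for all $j\le m+1$. Consequently,
\begin{gather*}
Gg^j=\lambda_jM(g^j-g^{j+1})\le\lambda_jMg^j,\\
\one^TMg^{j+1}=\one^TMg^j-\lambda_j^{-1}\bar a^Tg^j\le1 .
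\end{gather*}
At most $j-1$ eigenvalues exceed $\lambda_j$, so Lemma~\ref{lem:inertia} yields $F(g^j)\le j\lambda_j$ for $j\le m$. The Cayley--Hamilton theorem gives $Gg^{m+1}=0$, and hence $F(g^{m+1})=0$.

Set $\lambda_{m+1}=0$ and $p_1(t)=\exp(-\lambda_1t)$. For $2\le j\le m+1$, let
\[
\dot p_j=\lambda_{j-1}p_{j-1}-\lambda_jp_j,\qquad p_j(0)=0 .
\]
These functions are nonnegative, and $\int_0^\infty p_j\,dt=1/\lambda_j$ for $j\le m$. Differentiation shows that $\sum_jp_j(t)g^j$ solves \eqref{heat}, so it equals $h^k(t)$. Since $F$ is a seminorm,
\[
\int_0^\infty F(h^k)\,dt\le\sum_{j=1}^m\frac{F(g^j)}{\lambda_j}\le\frac{m(m+1)}2 .
\]
Sharpness is shown in Appendix~\ref{ap:spiral}.
\end{proof}

Every irreducible reversible Markov chain on $r$ states has a generator $-M^{-1}G$ with $A=0$. The first bound thus applies to all such chains, with no assumption on the spectral gap or the stationary distribution.

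\subsection{Reduction Error of Lur'e Networks}

The next theorem identifies the exact cost of the nonlinearity on a given graph. It needs no small-gain condition.

\begin{theorem}\label{thm:two}
Fix $L$, $\Pi$ and $\mu>0$. Every Lur'e network \eqref{lure}--\eqref{slope} satisfies
\[
\kappa(f,\Pi)\le2\gamma_0 .
\]
Equality holds for $A=0$ and $\phi(s)=\mu\min\{s,0\}$.
\end{theorem}
\begin{proof}
Drive the undamped linear error system with the deviation $d$ of the Lur'e network:
\begin{equation}\label{linerr}
M\dot y=-\Pi^TL\eta,\qquad \eta=\Pi y+d,\qquad y(0)=0.
\end{equation}
Then $\rho:=\|\eta\|_T\le\gamma_0\|d\|_T$. Put $v=e-y$ and $G_0=\Pi^TL\Pi$. By \eqref{secant},
\[
M\dot v=-G_0v-\Pi^TD(t)(\Pi v+\eta),\qquad v(0)=0 .
\]
Let $p=(v-\rho\one)^+$ and $V=\frac12p^TMp$. Almost everywhere on $[0,T]$,
\begin{align*}
\dot V={}&-\sum_{k<l\le r}\bar w_{kl}(p_k-p_l)(v_k-v_l)\\
&-\sum_kp_k\sum_{i\in\mathcal C_k}D_{ii}(t)(v_k+\eta_i)\le0 .
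\end{align*}
Indeed, $s\mapsto(s-\rho)^+$ is nondecreasing, and $p_k>0$ implies $v_k+\eta_i>0$. Since $V(0)=0$, we have $v\le\rho\one$. The same argument applied to $(-v,-\eta)$ gives $v\ge-\rho\one$. Therefore $\|\xi\|_T=\|\eta+\Pi v\|_T\le2\rho$. The equality case is proved in Appendix~\ref{ap:two}.
\end{proof}

The factor two has the same origin as the Lipschitz constant of the one-dimensional reflection map \cite{Whitt}: a rectifier lifts an oscillation until its minimum is zero, which doubles its peak. We now reach the main result.

\begin{theorem}\label{thm:main}
For every Lur'e network \eqref{net}--\eqref{slope}, every partition into $r$ clusters, every input and every $T$, the reduced model \eqref{red} satisfies
\begin{equation}\label{mainbound}
\|x-\hat x\|_T\le2(r^2-r+1)\,\|x-\Pi\Pi^\dagger x\|_T .
\end{equation}
For linear networks, the constant can be replaced by $r(r+1)$. For every $r$, these constants are the suprema of $\kappa(f,\Pi)$ over the respective classes. In the Lur'e case, this holds for each fixed $\mu>0$.
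\end{theorem}
\begin{proof}
Lemma~\ref{lem:dual} and Theorem~\ref{thm:transport} show that the supremum of $\gamma_0$ is $1+r(r-1)$, and that the supremum of $\gamma_A$ over $A\ne0$ is $r(r+1)$. The larger of the two is the linear constant. By Theorem~\ref{thm:two}, the Lur'e constant is twice the first.
\end{proof}

As the constant in \eqref{mainbound} is the same for all partitions, a good clustering can be selected from the behavior of the nodes alone. Fix $T$ and a set $\mathcal U$ of inputs that is uniformly bounded on $[0,T]$. Define the pseudometric
\[
\rho_{ij}=\sup_{u_e\in\mathcal U}\|x_i-x_j\|_T .
\]
Given these distances, the farthest-point algorithm \cite{Gonzalez} returns a partition into at most $r$ clusters whose largest diameter is at most twice the smallest possible value $\rho^*$.

\begin{corollary}
For a Lur'e network, let $E^*$ be the infimum of $\sup_{u_e\in\mathcal U}\|x-\Pi'\zeta\|_T$ over all characteristic matrices $\Pi'$ with $r$ clusters and all maps $u_e\mapsto\zeta$. The model \eqref{red} built on the farthest-point clustering satisfies
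\[
\sup_{u_e\in\mathcal U}\|x-\hat x\|_T\le8(r^2-r+1)E^* .
\]
\end{corollary}
\begin{proof}
The triangle inequality gives $\rho^*\le2E^*$. For the selected clustering, $\|d\|_T\le2\rho^*$ for all $u_e\in\mathcal U$. Now apply \eqref{mainbound}.
\end{proof}

\begin{remark}\label{rem:weights}
In \cite{Dou}, the nodes may be assigned different slope bounds $K_\mu=\mathrm{diag}(\mu_i)$, and $\Pi^\dagger=(\Pi^TK_\mu\Pi)^{-1}\Pi^TK_\mu$. If $\mu_i$ is constant on each cluster, this is our $\Pi^\dagger$. In every other case, no constant independent of the edge weights exists. Indeed, let $i,j\in\mathcal C_k$ with $\mu_i\ne\mu_j$, and take $\phi=0$. The weight $w_{ij}$ does not enter $\Pi^\dagger(A+L)\Pi$, but it contributes
\[
-w_{ij}(\mu_i-\mu_j)(d_i-d_j)\Big/\sum_{p\in\mathcal C_k}\mu_p
\]
to $\dot e_k$. Fix a deviation with $\Pi^\dagger d=0$ and $d_i-d_j=t$, realized as in Lemma~\ref{lem:free}. The error on $[0,1]$ is then unbounded as $w_{ij}\to\infty$.
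\end{remark}

\begin{remark}
Theorem~\ref{thm:main} has no counterpart in the $\mathcal L_2$-norm, even for $r=1$. Take $N=2$, $A=aI_2$, $\phi(s)=\min\{s,0\}$, $z=0$ and a nonzero Lipschitz deviation supported in $[0,1]$. As $a\to0$, the value $e(1)$ tends to a positive limit, and $e(t)=e(1)\exp(-a(t-1))$ for $t\ge1$. The $\mathcal L_2$-norm of the error therefore diverges, while that of $d$ is fixed.
\end{remark}

\subsection{Nonlinear Couplings and Cluster Sizes}

With nonlinear couplings, the Laplacian in \eqref{secant} varies in time and the spectral argument no longer applies. Let $\sigma$ be the number of distinct values of $n(S)=\sum_{k\in S}n_k$ over the nonempty sets $S\subseteq\{1,\dots,r\}$. Then $\sigma\le\min\{N,2^r-1\}$, and $\sigma=r$ for clusters of equal size.

\begin{theorem}\label{thm:sigma}
For the networks \eqref{nlc}, the following statements hold.
\begin{enumerate}
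\item[(i)] $\kappa(f,\Pi)\le2\sigma$.
\item[(ii)] For $r$ clusters of any common size $n\ge2$, the resulting bound $2r$ is attained by a linear network.
\item[(iii)] The supremum of $\kappa(f,\Pi)$ over all networks \eqref{nlc} and all partitions into $r$ clusters is $2(2^r-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix the coefficients $L(t)$ and $D(t)$ of \eqref{secant} along the given trajectory. The equation is then linear in $(e,d)$, so we may assume $\|d\|_T\le1$. As in the analysis of cut-balanced consensus \cite{HT}, we track sums of states over one side of a cut.

Let $0=s_0<s_1<\dots<s_\sigma=N$ be the values of $n(S)$, including that of the empty set. Let $\chi$ be the concave piecewise linear function with $\chi(0)=0$ and slope $2(\sigma-p)+1$ on $[s_{p-1},s_p]$. Consider the polyhedron
\[
\Omega=\{e:\ \one_S^TMe\le\chi(n(S))\ \text{for all }S\},
\]
which contains $0$. Suppose that $e\in\Omega$ satisfies the constraint of a nonempty set $S$ with equality, and let $n(S)=s_p$. Comparing with the constraints of $S\setminus\{k\}$ and $S\cup\{l\}$, for $k\in S$ and $l\notin S$, gives
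\begin{align*}
e_k&\ge\frac{\chi(s_p)-\chi(s_p-n_k)}{n_k}\ge2(\sigma-p)+1,\\
e_l&\le\frac{\chi(s_p+n_l)-\chi(s_p)}{n_l}\le2(\sigma-p)-1 .
\end{align*}
Let $U=\bigcup_{k\in S}\mathcal C_k$. Then $\xi_i\ge2(\sigma-p)\ge0$ for $i\in U$, and $\xi_j\le2(\sigma-p)$ for $j\notin U$. Writing \eqref{secant} as $\dot e=Y(t,e)$, we conclude that
\begin{align*}
\one_S^TMY(t,e)={}&-\sum_{i\in U,\,j\notin U}w_{ij}(t)(\xi_i-\xi_j)\\
&-\sum_{i\in U}D_{ii}(t)\xi_i\le0 .
\end{align*}

Now let $e(t)$ be the solution, and let $e^*(t)$ be its Euclidean projection onto $\Omega$. The vector $e-e^*$ is a nonnegative combination of the normals $M\one_S$ of the constraints that are active at $e^*$. Thus $(e-e^*)^TY(t,e^*)\le0$, and
\begin{align*}
\frac12\frac d{dt}|e-e^*|_2^2&\le(e-e^*)^T\big(Y(t,e)-Y(t,e^*)\big)\\
&\le c\,|e-e^*|_2^2,
\end{align*}
where $c$ is a Lipschitz constant of $Y(t,\cdot)$. Gr\"onwall's inequality gives $e(t)\in\Omega$. In particular, $e_k\le\chi(n_k)/n_k\le2\sigma-1$. The same holds for $-e$, so $\|\xi\|_T\le2\sigma$.

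(ii) Make each cluster internally connected, and select two nodes $i_k,j_k\in\mathcal C_k$. Add the edges $\{j_k,i_{k+1}\}$ for $k<r$, and damp only the node $i_1$. Take the constant deviation with $d_{i_k}=-1$, $d_{j_k}=1$ and all other entries zero. At $e_k=2k-1$, we have $\xi_{i_1}=0$ and $\xi_{j_k}=\xi_{i_{k+1}}$, so this point is an equilibrium of \eqref{err}. It attracts all solutions because $G$ is positive definite. Hence $\xi_{j_r}(t)\to2r$, and Lemma~\ref{lem:free} applies.

(iii) The upper bound follows from (i). The lower bound is proved in Appendix~\ref{ap:pump}.
\end{proof}

\begin{remark}
The extremal networks above have undamped nodes. Every lower bound is, however, approached on finite horizons, on which the solution of \eqref{err} depends continuously on $A$. All the suprema are therefore unchanged if one requires $a_i>0$ at every node.
\end{remark}

\section{Illustrative Examples}
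\label{sec:examples}

First, consider two clusters with $2\le n_1\le n_2$, joined by a single edge. For $A=0$, the current in \eqref{heat} never changes sign. A unit mass released in the smaller cluster sends the fraction $n_2/N$ across the edge, so $\Psi_0=n_2/N$. By Lemma~\ref{lem:dual} and Theorem~\ref{thm:two}, the worst constant over all dampings and nonlinearities is exactly
\[
2+4n_2/N .
\]
It equals $4$ for equal sizes and tends to $6$ as $n_2/n_1\to\infty$, in agreement with Table~\ref{tab}.

Second, take $r$ clusters of equal size, with the same total weight between every pair of them. By symmetry, only the edges at the initial vertex carry a current in \eqref{heat}, and $\Psi_0=1-1/r$. Every Lur'e network on such a graph therefore has $\kappa(f,\Pi)\le6-4/r$, however large $r$ is.

Finally, the $100$-node example of \cite{Dou} uses seven clusters of sizes $1,1,20,20,20,19,19$. Theorem~\ref{thm:main} gives the constant $86$. The nonzero subset sums of these sizes are the integers in the ranges $1$--$2$, $19$--$22$, $38$--$42$, $58$--$62$, $78$--$81$ and $98$--$100$. Thus $\sigma=23$, and Theorem~\ref{thm:sigma} improves the constant to $46$. Neither value requires knowledge of the graph or of the slope bound.

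\section{Conclusions}
\label{sec:conclusion}

We have shown that cluster averaging of undirected scalar Lur'e networks is quasi-optimal in the peak norm, and we have found the exact worst-case constants. They grow linearly in the number of clusters for equal sizes, quadratically for arbitrary sizes, and exponentially when the couplings may also be nonlinear. The bounds are relative to the deviation of the original trajectory from its cluster means, which has to be measured or estimated separately. Two questions remain for future work: the exact constant for a prescribed list of unequal cluster sizes, and the extension to subsystems of higher order.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Sharpness in Theorem~\ref{thm:transport}}
\label{ap:spiral}

Let $m=r-1$ for the first bound and $m=r$ for the second. The case $m=0$ is trivial. Take an integer $b\ge4$ and set $n_k=b^k$. On the vertices $1,\dots,m+1$ of the reduced graph, use the edges $\{1,2\}$ and $\{j-2,j\}$ for $3\le j\le m+1$. This is the path
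\[
\cdots-5-3-1-2-4-\cdots .
\]
The vertices $1,\dots,j+1$ form a subpath with $j$ edges, whose endpoints are $j$ and $j+1$. If $m=r$, the last edge leads to the ground and is realized by one damped node. Every other edge is realized by one edge of the original graph. Each cluster has at least four nodes and needs at most two ports, so the ports can be separated. Inside the clusters we use arbitrary connected graphs.

Let $q_j(t)=n_jh^1_j(t)$ for $j\le r$, and let $q_{r+1}=1-\sum_{j\le r}q_j$ be the mass absorbed by the ground. We choose weights and times $0=t_1<\dots<t_{m+1}$ such that
\begin{equation}\label{visit}
q_j(t_j)>1-1/b,\qquad j=1,\dots,m+1 .
\end{equation}
The case $j=1$ holds. Suppose that \eqref{visit} holds up to the index $j-1$ when only the edges among $1,\dots,j-1$ are present. Attach vertex $j$ with a positive weight so small that these strict inequalities persist. If $j\le r$, then $q_j(t)$ tends to $b^j/(b+\dots+b^j)>1-1/b$. If $j=r+1$, it tends to $1$. In both cases, a large $t_j$ completes the induction.

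Each of the $j$ edges between the vertices $j$ and $j+1$ splits the path into two parts. By \eqref{visit}, the mass of the part containing $j+1$ increases by more than $1-2/b$ during $[t_j,t_{j+1}]$. This increase is the integral of the current through that edge. Consequently,
\[
\int_0^\infty F(h^1)\,dt\ge\Big(1-\frac2b\Big)\sum_{j=1}^mj,
\]
and the claim follows as $b\to\infty$. $\hfill\blacksquare$

\subsection{Proof of Equality in Theorem~\ref{thm:two}}
\label{ap:two}

By Lemma~\ref{lem:dual} and Theorem~\ref{thm:transport}, $\gamma_0$ is finite. We may assume that it is positive, and we fix $0<\gamma<\gamma_0$. There are a node $i$, a time $T_0$ and a Lipschitz $\mathcal K$-valued signal $d^0$, vanishing for $t\le0$, whose response in \eqref{linerr} satisfies $\eta^0_i(T_0)>\gamma$. Modify $d^0$ after $T_0$ so that it has compact support. Since $\one^TMy\equiv0$ and the reduced graph is connected, $\eta^0$ decays exponentially. Hence, for large $\tau$, the signal
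\[
d(t)=\sum_{\nu\ge0}(-1)^\nu d^0(t-\nu\tau)
\]
is Lipschitz and $\mathcal K$-valued, and its response satisfies
\begin{equation}\label{swing}
(-1)^\nu\eta_i(T_0+\nu\tau)\ge\gamma,\qquad \nu=0,1,2,\dots
\end{equation}

Apply this $d$ and $z=0$ to \eqref{err}, with $A=0$ and $\phi(s)=\mu\min\{s,0\}$. Then $\xi=\eta+\Pi v$, where
\begin{equation}\label{rect}
M\dot v=-G_0v+\mu\Pi^T(-\xi)^+ .
\end{equation}
Lemma~\ref{lem:free} and the upper bound in Theorem~\ref{thm:two} show that $\xi$ is bounded. Thus $v$ is bounded and $\xi$ is Lipschitz. The function $\one^TMv$ has derivative $\mu\one^T(-\xi)^+\ge0$, so it converges. This derivative is uniformly continuous, and Barbalat's lemma gives $(-\xi)^+\to0$. By \eqref{rect} and connectivity, $v\to c\one$ for some $c$.

Along the odd $\nu$ in \eqref{swing}, the relation $(-\xi_i)^+\to0$ forces $c\ge\gamma$. Along the even $\nu$, we then obtain $\liminf\xi_i(T_0+\nu\tau)\ge2\gamma$. Lemma~\ref{lem:free} yields $\kappa(f,\Pi)\ge2\gamma$, and we let $\gamma\to\gamma_0$. $\hfill\blacksquare$

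\subsection{Proof of Theorem~\ref{thm:sigma}(iii)}
\label{ap:pump}

The construction lets small clusters shuttle error between large ones, in the manner of a switched-capacitor voltage multiplier \cite{MM}.

Let $n_k=b^k$ with an integer $b\ge2$, and put $\beta=2^{r+1}$. Make each cluster internally connected, select two nodes $i_k,j_k\in\mathcal C_k$, and join $i_1,\dots,i_r$ pairwise by edges of unit weight. Take $A=0$ and
\[
\phi(s)=\min\{s,0\},\qquad \psi(s)=\mathrm{sign}(s)\,(|s|-6\beta)^+ .
\]
Let $\mathcal R$ be the closure of the set of states $e(T)$ that \eqref{err} can reach with signals as in Lemma~\ref{lem:free}. By that lemma and part (i), $|\xi|_\infty\le\beta$ at all times. Since $e=\Pi^\dagger\xi$, we also have $\mathcal R\subseteq[-\beta,\beta]^r$.

First, we describe two kinds of \textit{moves}. Entries of $d$ that are not specified are zero.

For distinct $k,l\le r$, hold $z_k=9\beta$, $z_l=\beta$ and all other entries of $z$ at $5\beta$. Hold $d_{i_k}=d_{j_l}=-1$ and $d_{j_k}=d_{i_l}=1$. Then $\phi$ vanishes at all nodes, and $\psi$ vanishes on all edges except $\{i_k,i_l\}$, where its argument is at least $6\beta$. Hence
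\[
n_k\dot e_k=-n_l\dot e_l=-(e_k-e_l-2),
\]
and the other entries are constant. The limit as $t\to\infty$ is the move $(k,l)$. It sets $e_k-e_l=2$ and preserves $n_ke_k+n_le_l$.

Alternatively, hold $z_k=0$ and all other entries of $z$ at $\beta$, with $d_{i_k}=-1$ and $d_{j_k}=1$. Then $\psi$ vanishes on all edges, only $e_k$ changes, and
\[
n_k\dot e_k=\sum_{i\in\mathcal C_k}(-e_k-d_i)^+ .
\]
The limit is the move $(k,r+1)$, which replaces $e_k$ by $\max\{e_k,1\}$.

All moves are continuous maps, so they send $\mathcal R$ into itself. In this proof we use the convention $e_{r+1}=-1$. Every move $(k,l)$ then results in $e_k-e_l\ge2$.

Next, we prove the following claim for $0\le j<r$, with constants $c_j$ that depend only on $r$. \textit{Let $j<k\le r$ and $j<l\le r+1$ with $k\ne l$. From any point of $\mathcal R$, finitely many moves with indices in $\{1,\dots,j,k,l\}$ lead to}
\begin{equation}\label{gap}
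e_k-e_l\ge2^{j+1}-c_j/b .
\end{equation}
For $j=0$, one move suffices, with $c_0=0$. For $j\ge1$, we proceed in rounds. A round applies the claim for $j-1$ first to the pair $(j,l)$ and then to the pair $(k,j)$. The first half leaves $e_k$ unchanged, and the second half leaves $e_l$ unchanged. Let $\Delta_p$ be the change of $e_p$ during the second half. At the end of the round,
\[
e_k-e_l\ge2^{j+1}-2c_{j-1}/b+\Delta_j .
\]
If $\Delta_j\ge-(4\beta+1)/b$, then \eqref{gap} holds with $c_j=2c_{j-1}+4\beta+1$, and we stop. Otherwise, we use that the second half does not involve the index $r+1$ and so preserves $\one^TMe$. Since $|\Delta_p|\le2\beta$ and $\sum_{p<j}b^p\le2b^{j-1}$,
\[
n_k\Delta_k=-\sum_{p\le j}n_p\Delta_p\ge(4\beta+1)b^{j-1}-4\beta b^{j-1}\ge1 .
\]
Each round that does not stop therefore increases $e_k$ by at least $1/n_k$. As $e_k\le\beta$, the process stops, and the claim is proved.

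Finally, apply the claim with $j=k-1$ to the pair $(k,k+1)$, successively for $k=r,r-1,\dots,1$. A stage with $k<r$ leaves the entries beyond $k+1$ unchanged and preserves $\one^TMe$. It thus changes $e_{k+1}$ by at most $4\beta/b$. At the end, $e_k-e_{k+1}\ge2^k-O(1/b)$ for all $k\le r$, with an implied constant that depends only on $r$. Summing over $k$ gives
\[
e_1\ge-1+\sum_{k=1}^r2^k-O(1/b)=2^{r+1}-3-O(1/b).
\]
Choosing $d_{i_1}(T)=1$ in Lemma~\ref{lem:free}, we obtain $\kappa(f,\Pi)\ge2^{r+1}-2-O(1/b)$. The result follows as $b\to\infty$. $\hfill\blacksquare$

\begin{thebibliography}{99}

\bibitem{Besselink}
B.~Besselink, N.~van de Wouw, and H.~Nijmeijer, ``An error bound for model reduction of Lur'e-type systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2009.

\bibitem{ChengEJC}
X.~Cheng, J.~M.~A. Scherpen, and F.~Zhang, ``Model reduction of synchronized homogeneous Lur'e networks with incrementally sector-bounded nonlinearities,'' \emph{Eur. J. Control}, vol.~50, 2019.

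\bibitem{Ishizaki}
T.~Ishizaki, K.~Kashima, J.~Imura, and K.~Aihara, ``Model reduction and clusterization of large-scale bidirectional networks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{ChengSurvey}
X.~Cheng, J.~M.~A. Scherpen, and H.~L. Trentelman, ``Reduced-order modeling of large-scale network systems,'' arXiv:2102.00986, 2021.

\bibitem{Jongsma}
H.-J. Jongsma, P.~Mlinari\'c, S.~Grundel, P.~Benner, and H.~L. Trentelman, ``Model reduction of linear multi-agent systems by clustering and associated $\mathcal H_2$- and $\mathcal H_\infty$-error bounds,'' arXiv:1610.02432, 2016.

\bibitem{Leiter}
N.~Leiter and D.~Zelazo, ``Interface-preserving $\mathcal H_\infty$ model reduction of network systems,'' arXiv:2611.12583, 2026.

\bibitem{Benner}
P.~Benner, S.~Grundel, and P.~Mlinari\'c, ``Clustering-based model order reduction for nonlinear network systems,'' arXiv:2003.06952, 2020.

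\bibitem{Masuda}
N.~Masuda and B.~M. Eldo, ``Spectral dimension reduction of dynamical systems on graphons,'' arXiv:2611.23238, 2026.

\bibitem{Dou}
Y.~Dou, X.~Cheng, and J.~M.~A. Scherpen, ``Stability-preserving model reduction of networked Lur'e systems,'' arXiv:2407.02202, 2024.

\bibitem{Cea}
J.~C\'ea, ``Approximation variationnelle des probl\`emes aux limites,'' \emph{Ann. Inst. Fourier}, vol.~14, 1964.

\bibitem{Stewart}
G.~W. Stewart, ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, vol.~112, 1989.

\bibitem{Meshulam}
R.~Meshulam, ``On products of projections,'' \emph{Discrete Math.}, vol.~154, 1996.

\bibitem{RSW}
Y.~Rabani, A.~Sinclair, and R.~Wanka, ``Local divergence of Markov chains and the analysis of iterative load-balancing schemes,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1998.

\bibitem{MW}
C.~A. Micchelli and R.~A. Willoughby, ``On functions which preserve the class of Stieltjes matrices,'' \emph{Linear Algebra Appl.}, vol.~23, pp.~141--156, 1979.

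\bibitem{Miclo}
L.~Miclo, ``On absorption times and Dirichlet eigenvalues,'' \emph{ESAIM Probab. Stat.}, vol.~14, 2010.

\bibitem{Fill}
J.~A. Fill, ``On hitting times and fastest strong stationary times for skip-free and more general chains,'' \emph{J. Theoret. Probab.}, vol.~22, 2009.

\bibitem{Whitt}
W.~Whitt, \emph{Stochastic-Process Limits}. Springer, 2002.

\bibitem{Gonzalez}
T.~F. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' \emph{Theoret. Comput. Sci.}, vol.~38, 1985.

\bibitem{HT}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{MM}
M.~S. Makowski and D.~Maksimovi\'c, ``Performance limits of switched-capacitor DC-DC converters,'' in \emph{Proc. IEEE Power Electronics Specialists Conf.}, 1995.

\end{thebibliography}

\end{document}
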